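\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\Dabs}{\Delta_{\mathrm{abs}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Quantum Complexity of Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cesa-Bianchi, Mansour and Shamir proved that a learner which reads $B$ entries of a kernel matrix has worst-case error $\Omega(B^{-1/4})$ for the absolute loss, so that nothing beats training on a random subsample. We strengthen their lower bounds to algorithms that can read the matrix in quantum superposition, and we give a matching algorithm. Their bounds remain true when $B^{3/4}$ of the queries are quantum, and for the absolute loss this threshold is sharp. When all queries may be quantum, the optimal error is $B^{-3/10}$, up to a factor $\ln^{1/5}B$. Thus accuracy $\epsilon$ costs $\widetilde\Theta(\epsilon^{-10/3})$ kernel evaluations, against $\Theta(\epsilon^{-4})$ classically. With regularization parameter $\lambda$, the optimal quantum error for the absolute and hinge losses is $\widetilde\Theta(\min\{1,1/(\lambda B^{3/5})\})$. The fully quantum lower bounds hide a weak signal under a random low-rank matrix, and use an adversary operator built from sparse recovery.
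\end{abstract}

\section{Introduction}

In kernel learning, we are given labels $y_1,\dots,y_m$ for points $\psi_1,\dots,\psi_m$ in the unit ball of a Hilbert space. The points are accessible only through their kernel matrix $K_{s,t}=\inner{\psi_s,\psi_t}$. Given a real-valued loss $\ell$, convex in its first argument, and $\lambda>0$, we seek a predictor $\sum_t\alpha_t\psi_t$ with small optimization error
\begin{equation}\label{eq:reg}
\Delta_\ell=F(\alpha)-\min_{\alpha'}F(\alpha'),\qquad
F(\alpha)=\frac1m\sum_{t=1}^m\ell\bigl((K\alpha)_t,y_t\bigr)+\frac\lambda2\alpha^\top K\alpha .
\end{equation}
Alternatively, we may drop the regularizer and compete with all predictors of bounded norm. For the absolute loss, the error is then
\begin{equation}\label{eq:abs}
\Dabs=\frac1m\norm{K\alpha-y}_1-\min_{\alpha'^\top K\alpha'\le2}\frac1m\norm{K\alpha'-y}_1 .
\end{equation}
As in \cite{CMS}, the constraint in \eqref{eq:abs} applies to the competitor, and the algorithm may return any $\alpha$.

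Cesa-Bianchi, Mansour and Shamir \cite{CMS} studied algorithms that read only $B$ entries of $K$. Their main theorems give $\Dabs=\Omega(B^{-1/4})$, and a bound on $\Delta_\ell$ for general losses which is $\Omega(1/(\lambda\sqrt B))$ for the absolute loss. Both rates are attained by training on $\sqrt B$ random examples.

These theorems assume that each query names a single entry. However, any circuit that evaluates a kernel can also be run on a superposition of index pairs, and kernel machines have long been proposed as an application of quantum computing \cite{RML}. Does the barrier survive such queries? If it moves, where does it stop? To answer both questions, we allow $Q$ of the $B$ queries to be quantum, so that $Q=0$ is the model of \cite{CMS}. For large enough $m$, the optimal errors are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $Q=0$ \cite{CMS} & $Q\le B^{3/4}$ & $Q=B$\\ \hline
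Norm constraint, absolute loss & $\Theta(B^{-1/4})$ & $\Theta(B^{-1/4})$ & $\widetilde\Theta(B^{-3/10})$\\
Regularization, absolute loss & $\Theta\bigl(\frac1{\lambda\sqrt B}\bigr)$ & $\Theta\bigl(\frac1{\lambda\sqrt B}\bigr)$ & $\widetilde\Theta\bigl(\frac1{\lambda B^{3/5}}\bigr)$
\end{tabular}
\end{center}
Here the rates are capped at a constant, and $\widetilde\Theta$ hides a power of $\ln B$ in the lower bound only. In more detail:
\begin{itemize}
\item Theorems 1 and 2 of \cite{CMS} hold, up to universal constants, even if $B^{3/4}$ of the queries are quantum. For the absolute loss, they fail as soon as $Q/B^{3/4}\to\infty$.
\item Against unrestricted quantum algorithms, both theorems hold with the effective sample size $\sqrt B$ replaced by about $B^{3/5}$, with a loss-dependent factor in the second theorem. This is our main result. It implies that:
\begin{itemize}
\item for the hinge loss, the optimal error is also $\widetilde\Theta(1/(\lambda B^{3/5}))$;
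\item for every non-trivial non-negative convex loss, including the squared and logistic losses, sub-constant error requires $\widetilde\Omega(\lambda^{-5/3})$ queries.
\end{itemize}
\item For every Lipschitz loss and every $Q$, one algorithm attains $\Delta_\ell=O(1/(\lambda N))$, where $N=\sqrt B+(BQ^2)^{1/5}$. It supplies all the upper bounds above.
\end{itemize}

\subsection*{Related Work}

The closest work is \cite{CMS}. We take from it the problem, the form of the bound for general losses, and the idea of comparing merged and unmerged blocks. Fern\'andez, Woodruff and Yasuda \cite{FWY} later proved classical query lower bounds for approximating the ridge regression coefficients in relative error, nearly matching an algorithm of Musco and Musco \cite{MM}. Backurs, Indyk and Schmidt \cite{BIS} gave conditional lower bounds on classical running time at very high accuracy.

Work on quantum kernel methods has used other input or output models. Rebentrost, Mohseni and Lloyd \cite{RML} encode the solution in a quantum state. Li, Chakrabarti and Wu \cite{LCW} query coordinates of the data, and obtain tight bounds for margin problems at constant accuracy. Gentinetta et al.\ \cite{GTSW} count the measurements needed when kernel values are estimated from noisy shots. Srikumar, Hill and Hollenberg \cite{SHH} use the Nystr\"om method to reduce the number of such estimates. Gil-Fuster et al.\ \cite{GSJEK} show that, in their oracle model, evaluating a \emph{given} predictor to accuracy $\epsilon$ costs $\Theta(\norm\alpha_1/\epsilon)$ queries. We know of no earlier determination of the number of quantum entry queries needed for training.

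Our lower bounds are adversary arguments \cite{Amb,HLS}. Algorithms with separate classical and quantum budgets were studied by Rosmanis \cite{Ros} for search, and by Hamoudi, Liu and Sinha \cite{HaLS} for collision finding; see \cite{AGK} for a different hybrid model. The observation that few queries create only sparse frequencies underlies Zhandry's recording method \cite{Zha}, and a low-rank analogue appears in \cite{Aug}. We combine this observation with the restricted isometry property \cite{CT}. Our algorithm combines stochastic gradient descent \cite{Pegasos,LSB}, the Nystr\"om approximation \cite{WS}, and the quantum mean estimator of Kothari and O'Donnell \cite{KO}.

\subsection*{Paper Organization}

Section~\ref{sec:hard} describes two families of hard matrices. Section~\ref{sec:budget} defines the query model and states the lower bounds, first under a norm constraint and then under regularization. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:disc} lists what remains open. The theorems are proved in Appendix~\ref{sec:proofs}. Throughout, $c$ and $C$ denote positive universal constants that may change between statements.

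\section{Hard Kernel Matrices}\label{sec:hard}

Fix an integer $d\ge2$. Our first family is the block construction of \cite{CMS} with deterministic block sizes.

\begin{definition}[Matching matrices]
For a matching $M$ on $\{1,\dots,2d\}$, let $K^M$ be the identity plus the adjacency matrix of $M$.
\end{definition}

Up to a permutation, $K^M$ is block diagonal with all-ones blocks of sizes one and two. Grover search finds the partner of a row with $O(\sqrt d)$ queries, so this family can only resist about $d^{3/2}$ quantum queries. To reach $d^{5/3}$, we spread the extra unit entry thinly over the whole row, and cover it with low-rank noise.

\begin{definition}[Masked matrices]\label{def:mask}
Let $r$ be a positive integer, $0<\rho\le\frac12$ and $0\le\gamma\le\rho$. Draw $g_1,\dots,g_d\sim\mathcal N(0,I_r)$ and a uniform $\sigma\in\{0,1\}^d$, all independently, and let
\[
H^0_{s,t}=\gamma+\frac\rho r\inner{g_s,g_t}+\frac2d\sigma_s\sigma_t\quad(s\ne t),\qquad H^0_{t,t}=1+\gamma+\rho .
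\]
Obtain $H$ by clipping the entries of $H^0$ to $[-2,2]$ and rounding them toward zero to $\lceil3\log_2d\rceil$ binary places. The masked matrix is $H/2$.
\end{definition}

Write $v_t=\sqrt{\rho/r}\,g_t$, and let $V$ be the $d\times r$ matrix with rows $v_t$. Let $\sG$ be the event that $r/2\le\norm{g_t}^2\le3r/2$ for all $t$.

\begin{lemma}\label{lem:valid}
Suppose $\rho d\ge6$. On $\sG$, we have $\norm{H-H^0}\le d^{-2}$ and
\[
H=I+VV^\top+\gamma\one\one^\top+\tfrac2d\sigma\sigma^\top+E,\qquad\norm E\le\rho .
\]
In particular, $H\succeq\frac12I+VV^\top+\gamma\one\one^\top$, and $H/2$ is a kernel matrix with diagonal at most $1$.
\end{lemma}
\begin{proof}
The matrix $H^0$ has the stated form with a diagonal error term, whose entries are at most $\rho/2+2/d\le5\rho/6$ in magnitude. So $H^0$ is positive definite with diagonal at most $2$, and no entry is clipped. Rounding contributes at most $d\cdot d^{-3}\le\rho/6$ in operator norm.
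\end{proof}

The intuition is as follows. The optimal coefficient of point $t$ depends on $\sigma_t$. This bit shifts the entries of row $t$ by about $1/d$, while the mask $VV^\top$ perturbs them by about $1/\sqrt r$. An algorithm can remove the mask by solving for $g_t$, which takes about $r$ queries. It can also average the mask out by quantum mean estimation, which takes about $d/\sqrt r$ queries. For $r\approx d^{2/3}$, both cost $d^{2/3}$ per row. We will prove that no strategy is much better, even one that treats all rows jointly.

Both families extend to any sample size $m\ge2d$. Let
\begin{equation}\label{eq:p}
p=\frac{m}{2d\lfloor m/(2d)\rfloor}\in[1,2).
\end{equation}
Given an instance with $n\in\{d,2d\}$ points, take $m/(pn)$ copies of each point, and give the remaining examples the zero feature vector. A query to the large matrix is simulated by one query of the same kind to the small one. The objective depends on $\alpha$ only through the total coefficient of each point, and the zero examples add a constant to it. We may therefore work with the small matrix, giving each point weight $1/(pn)$.

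\section{Budget Constraints}\label{sec:budget}

The algorithm knows the loss, $\lambda$ and all the labels. The entries of $K$ are binary fractions of an arbitrary known length. A \emph{quantum query} applies the unitary
\[
|e,z\rangle\longmapsto|e,z\oplus K_e\rangle ,
\]
where $e$ is an unordered pair of possibly equal indices, or an idle symbol with $K_e=0$. A \emph{classical query} does the same after measuring $e$. For $Q\le B$, a \emph{$(B,Q)$-algorithm} always makes at most $B$ queries, of which at most $Q$ are quantum, and returns a classical vector $\alpha$. It may interleave the two kinds of queries adaptively, and all other computation is free. The expectations in our theorems are over its coins and measurements.

\subsection{Norm Constraint, Absolute Loss}

\begin{theorem}\label{thm:abs}
There is a universal $c>0$ such that the following holds. Let $d\ge2$ and $m\ge2d$, and suppose that either
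\begin{itemize}
\item[(a)] $B\le d^2/1024$ and $Q\le d^{3/2}/100$, or
\item[(b)] $B\le c\,d^{5/3}/\ln^{2/3}d$.
\end{itemize}
Then for every $(B,Q)$-algorithm, there are an $m\times m$ kernel matrix and labels in $[-1,1]$ such that
\[
\E[\Dabs]\ge\frac c{\sqrt d}.
\]
\end{theorem}

Up to constants, Theorem~1 of \cite{CMS} is the case $Q=0$ of part (a). To express the bounds in terms of a budget $B\ge2$, define
\[
d_a=\bigl\lceil32\sqrt B\,\bigr\rceil,\qquad d_b=\bigl\lceil CB^{3/5}\ln^{2/5}B\bigr\rceil
\]
for a sufficiently large $C$. Every $d\ge d_a$ satisfies (a) when $Q\le B^{3/4}$, and every $d\ge d_b$ satisfies (b). Together with Theorem~\ref{thm:upper} below, this gives the following.

\begin{cor}
Let $\mathcal E$ be the optimal worst-case value of $\E[\Dabs]$ over $(B,Q)$-algorithms.
\begin{itemize}
\item If $Q\le B^{3/4}$ and $m\ge2d_a$, then $\mathcal E=\Theta(B^{-1/4})$.
\item If $Q=TB^{3/4}$ with $T\ge1$, then $\mathcal E=O(B^{-1/4}T^{-1/5})$.
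\item If $Q=B$ and $m\ge2d_b$, then $cB^{-3/10}\ln^{-1/5}B\le\mathcal E\le CB^{-3/10}$.
\end{itemize}
\end{cor}

Hence the subsampling rate $B^{-1/4}$ is optimal exactly when $Q=O(B^{3/4})$.

\subsection{Soft Regularization, General Losses}

\begin{theorem}\label{thm:loss}
There is a universal $c>0$ such that the following holds. Let $d\ge2$ and $m\ge2d$, and let $p$ be as in \eqref{eq:p}. Fix a label $y$, and define
\[
u_1^*=\argmin_u\ \ell(u,y)+p\lambda d\,u^2,\qquad u_2^*=\argmin_u\ \ell(u,y)+\frac{p\lambda d}2u^2 .
\]
Assume $2u_1^*\ne u_2^*$, and let $\kappa=|2u_1^*-u_2^*|/\max\{2|u_1^*|,|u_2^*|\}$. Suppose that either
\begin{itemize}
\item[(a)] $B\le d^2/1024$ and $Q\le d^{3/2}/100$, or
\item[(b)] $B\le c\,\kappa^{4/3}d^{5/3}/\ln^{2/3}d$.
\end{itemize}
Then for every $(B,Q)$-algorithm, there is an $m\times m$ kernel matrix such that, with all labels equal to $y$,
\[
\E[\Delta_\ell]\ge\frac{\lambda d}{256}\,(2u_1^*-u_2^*)^2 .
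\]
\end{theorem}

Taking $Q=0$ in (a) and optimizing over $y$ recovers Theorem~2 of \cite{CMS} up to constants. We derive part (b) from the next statement, whose extra parameter $\gamma$ will be useful for the hinge loss.

\begin{prop}\label{prop:two}
There is a universal $c_1>0$ such that the following holds, with $d,m,p,y$ as above. Let $a_0\ne a_1$, let $\kappa=|a_0-a_1|/\max\{|a_0|,|a_1|\}$, and let $0\le\gamma\le\kappa^2/1024$. Suppose that for $\nu=0,1$,
\begin{equation}\label{eq:kkt}
-2p\lambda d\,a_\nu\in\partial\ell(f_\nu,y),\qquad\text{where}\quad f_\nu=(1+\nu)a_\nu+\gamma d\,\frac{a_0+a_1}2 .
\end{equation}
If $\max\{B,d\}\le c_1\kappa^{4/3}d^{5/3}/\ln^{2/3}d$, then every $(B,B)$-algorithm has $\E[\Delta_\ell]\ge\lambda d(a_0-a_1)^2/64$ on some kernel matrix, with all labels equal to $y$.
\end{prop}

\subsubsection{Absolute Loss}

\begin{cor}\label{cor:abs}
Let $\ell(u,y)=|u-y|$ and $\lambda\le1$. Let $d_*=d_b$, or let $d_*=d_a$ and assume $Q\le B^{3/4}$. If $m\ge2\max\{d_*,\lceil1/\lambda\rceil\}$, then every $(B,Q)$-algorithm has $\E[\Delta_\ell]\ge c\min\{1,1/(\lambda d_*)\}$ on some instance with labels in $[-1,1]$.
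\end{cor}
\begin{proof}
Take $d=\max\{d_*,\lceil1/\lambda\rceil\}$ and, as in \cite{CMS}, $y=1/(2p\lambda d)$. Then $u_1^*=u_2^*=y$ and $\kappa=\frac12$. Theorem~\ref{thm:loss} gives the bound $\lambda dy^2/256\ge1/(4096\lambda d)$.
\end{proof}

\subsubsection{Hinge Loss}

\begin{cor}\label{cor:hinge}
Let $\ell(u,y)=\max\{0,1-uy\}$, $\lambda\le2^{-15}$ and $m\ge2\max\{d_b,\lceil1/\lambda\rceil\}$. Every $(B,B)$-algorithm has
\[
\E[\Delta_\ell]\ge c\min\Bigl\{1,\frac1{\lambda B^{3/5}\ln^{2/5}B}\Bigr\}
\]
on some instance with labels in $\{-1,+1\}$.
\end{cor}
\begin{proof}
Take $d=\max\{d_b,\lceil1/\lambda\rceil\}$, $y=1$, and
\[
a_0=\frac1{2p\lambda d},\qquad a_1=\frac{a_0}2,\qquad\gamma=\frac{4(1-a_0)}{3da_0}.
\]
Then $\kappa=\frac12$ and $0\le\gamma\le16\lambda/3\le\kappa^2/1024$. Also $f_0=f_1=1$, where the subdifferential is $[-1,0]$, so \eqref{eq:kkt} holds. The budget condition of Proposition~\ref{prop:two} holds when the constant in $d_b$ is large enough. The resulting bound is $\lambda da_0^2/256\ge1/(4096\lambda d)$.
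\end{proof}

For both losses, $\alpha=0$ has error at most $1$. Theorem~\ref{thm:upper} therefore shows that the bound with $d_a$ is tight up to a constant, and that the bounds for $Q=B$ are tight up to a factor $\ln^{2/5}B$.

\subsubsection{Squared Loss and Other Losses}

\begin{cor}
Suppose that for some label $y$, the function $\ell(\cdot,y)$ is non-negative and is not minimized at $0$. There is a constant $c_\ell>0$ such that, if $\lambda\le c_\ell$, $m\ge1/(c_\ell\lambda)$ and $B\le c_\ell\lambda^{-5/3}/\ln^{2/3}(1/\lambda)$, then every $(B,B)$-algorithm has $\E[\Delta_\ell]\ge c_\ell$ on some instance.
\end{cor}
\begin{proof}
For $\Lambda>0$, let $u(\Lambda)$ minimize $\ell(u,y)+\Lambda u^2$. This is a continuous function that never vanishes. Since $\Lambda u(\Lambda)^2\le\ell(0,y)$, we have $\Lambda u(\Lambda)\to0$ as $\Lambda\to0$. Hence $\Lambda u(\Lambda)$ is not invariant under halving $\Lambda$, that is, $2u(\Lambda_0)\ne u(\Lambda_0/2)$ for some $\Lambda_0$. Take $d=\lceil\Lambda_0/\lambda\rceil$. As $c_\ell\to0$, the value $p\lambda d$ tends to $\Lambda_0$ uniformly over the allowed $\lambda$ and $m$. So $\kappa$ and $\lambda d(2u_1^*-u_2^*)^2$ stay bounded away from zero, and Theorem~\ref{thm:loss}(b) applies.
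\end{proof}

For Lipschitz losses such as the logistic loss, Theorem~\ref{thm:upper} shows that the exponent $5/3$ is optimal.

\section{Low-Rank Control Variates}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $B\ge1$, $0\le Q\le B$ and $N=\sqrt B+(BQ^2)^{1/5}$. For every convex $L$-Lipschitz loss, every $\lambda>0$ and every $m$, there is a $(B,Q)$-algorithm that satisfies, on all instances,
\[
\E[\Delta_\ell]\le\frac{CL^2}{\lambda N}.
\]
When run with the absolute loss and $\lambda=N^{-1/2}$, it satisfies $\E[\Dabs]\le C/\sqrt N$.
\end{theorem}

The algorithm is stochastic gradient descent with approximate predictions. A run of $n$ steps needs each prediction to accuracy about $L/(\lambda n)$, while the coefficients of the iterate have $\ell_1$ norm up to $L/\lambda$. Direct quantum estimation would thus cost $n$ queries per step, which is no better than exact evaluation. The saving comes from evaluating a low-rank part of the kernel exactly, and estimating only the residual, which has small variance.

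Given integers $n,r,q\ge1$, the algorithm is as follows.
\begin{enumerate}
\item Draw $r$ landmarks and $n$ indices $i_1,\dots,i_n$, uniformly and independently. Classically query every entry between a landmark and a drawn point, including the other landmarks. This determines $\widetilde K_{i_s,i_t}=\inner{\Pi\psi_{i_s},\Pi\psi_{i_t}}$ for all $s,t$, where $\Pi$ projects onto the span of the landmarks. Let $R=K-\widetilde K$.
\item Set $w_1=0$. For $t=1,\dots,n$, write $w_t=\sum_{s<t}a_{t,s}\psi_{i_s}$ and do the following.
\begin{enumerate}
\item Compute $\sum_sa_{t,s}\widetilde K_{i_s,i_t}$ exactly. Estimate $\sum_sa_{t,s}R_{i_s,i_t}$ with $O(q)$ quantum queries (Lemma~\ref{lem:mean}). Let $\hat f_t$ be the sum of the two results.
\item Pick $\ell'_t\in\partial\ell(\hat f_t,y_{i_t})$, and set $w_{t+1}=w_t-\frac2{\lambda(t+1)}(\ell'_t\psi_{i_t}+\lambda w_t)$.
\end{enumerate}
\item Return the coefficients of $\frac2{n(n+1)}\sum_{t=1}^ntw_t$.
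\end{enumerate}
We will show that the error is $O(L^2/(\lambda n))$ once $q\sqrt r\ge n$. Taking $r=q=n^{2/3}$ costs $O(n^{5/3})$ queries, which is the same balance as in Section~\ref{sec:hard}.

\section{Discussion and Open Questions}\label{sec:disc}

The barrier found in \cite{CMS} withstands a large number of quantum queries. Unrestricted quantum access lowers the cost of an effective sample of size $n$ from $n^2$ to about $n^{5/3}$, and no further. Our algorithm saves queries, and we make no claim about its running time. The masked matrices are realized by the linear kernel in dimension $d$, and more restricted kernels may be easier.

Several questions remain open. First, we do not know whether the logarithm in the fully quantum bounds can be removed. Second, for $B^{3/4}\ll Q\ll B$ our bounds do not match: the effective sample size lies between $(BQ^2)^{1/5}$ and $\widetilde O(\min\{Q^{2/3},B^{3/5}\})$. Third, the fully quantum lower bounds need $B=\widetilde O(m^{5/3})$, which leaves the range from $m^{5/3}$ to $m^2$. Finally, for smooth Lipschitz losses we have located the budget at which the error starts to decrease, but not the rate at which it does so.

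\begin{thebibliography}{99}\small
\bibitem{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.}, 64(4), 2002.
\bibitem{AGK} A.~Ambainis, A.~Gily\'en, and M.~Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.
\bibitem{Aug} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L. Kim, G.~Ozgul, and N.~Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.
\bibitem{BIS} A.~Backurs, P.~Indyk, and L.~Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In \emph{NIPS}, 2017.
\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inf. Theory}, 51(12), 2005.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and O.~Shamir. On the complexity of learning with kernels. In \emph{COLT}, 2015. Theorem numbers refer to arXiv:1411.1158.
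\bibitem{CETW} Y.~Chen, E.~Epperly, J.~Tropp, and R.~Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{FWY} M.~Fern\'andez, D.~Woodruff, and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019.
\bibitem{GTSW} G.~Gentinetta, A.~Thomsen, D.~Sutter, and S.~Woerner. The complexity of quantum support vector machines. arXiv:2203.00031, 2022.
\bibitem{GSJEK} E.~Gil-Fuster, S.~Shin, S.~Jerbi, J.~Eisert, and M.~Kramer. Optimal algorithmic complexity of inference in quantum kernel methods. arXiv:2604.15214, 2026.
\bibitem{HaLS} Y.~Hamoudi, Q.~Liu, and M.~Sinha. The NISQ complexity of collision finding. In \emph{EUROCRYPT}, 2024.
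\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v{S}palek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, 2023. arXiv:2208.07544.
\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{Lep} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3), 1990.
\bibitem{LCW} T.~Li, S.~Chakrabarti, and X.~Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. In \emph{ICML}, 2019.
\bibitem{MM} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.
\bibitem{RML} P.~Rebentrost, M.~Mohseni, and S.~Lloyd. Quantum support vector machine for big data classification. \emph{Phys. Rev. Lett.}, 113, 2014.
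\bibitem{Ros} A.~Rosmanis. Hybrid quantum-classical search algorithms. arXiv:2202.11443, 2022.
\bibitem{Pegasos} S.~Shalev-Shwartz, Y.~Singer, N.~Srebro, and A.~Cotter. Pegasos: primal estimated sub-gradient solver for SVM. \emph{Math. Program.}, 127, 2011.
\bibitem{SHH} M.~Srikumar, C.~Hill, and L.~Hollenberg. A kernel-based quantum random forest for improved classification. arXiv:2210.02355, 2022.
\bibitem{WS} C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NIPS}, 2000.
\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We defer all measurements to the end, in the standard way. A $(B,Q)$-algorithm then becomes a unitary circuit with $Q$ quantum query gates and some number of classical query gates, of which at most $B$ are non-idle in any execution. A classical gate also copies $(e,K_e)$ into a fresh \emph{record} register that is never touched again. The algorithm can also be simulated by a circuit with $B$ quantum query gates only. Such a circuit can be run on any table of entries, positive semidefinite or not. Each lower bound is proved for an input distribution that does not depend on the circuit, so it extends to arbitrary mixtures of circuits.

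\subsection{Properties of matching matrices}

Fix reals $u_1,u_2$ with $\tau=|2u_1-u_2|/3>0$. Say that the output $\alpha$ \emph{misses} a block $\{s\}$ of $K^M$ if $|\alpha_s-u_1|\ge\tau$, and that it misses a block $\{s,t\}$ if $|\alpha_s+\alpha_t-u_2|\ge\tau$.

\begin{lemma}\label{lem:match}
Let $B\le d^2/1024$ and $Q\le d^{3/2}/100$. There is a distribution over matchings under which every $(B,Q)$-algorithm misses at least $d/8$ blocks in expectation.
\end{lemma}
\begin{proof}
Let $M$ be a uniform matching with $\lfloor d/2\rfloor$ edges, let $e$ be a uniform pair of distinct unmatched vertices, and let $M'=M\cup\{e\}$. There are at least $d$ unmatched vertices, so given $M$, the pair $e$ is uniform over at least $d^2/4$ possibilities. Given $M'$, it is uniform over at least $d/2$ edges.

Let $\Phi_n$ and $\Phi'_n$ be the states before the $n$-th query gate on inputs $K^M$ and $K^{M'}$. These inputs differ only at $e$. Let $P_e$ project onto index $e$. The inner product of the two states starts at $1$, and only query gates change it.

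A quantum gate changes it by at most $2\norm{P_e\Phi_n}\norm{P_e\Phi'_n}$. Conditioning on $M$ gives $\E\norm{P_e\Phi_n}^2\le4/d^2$, and conditioning on $M'$ gives $\E\norm{P_e\Phi'_n}^2\le2/d$. By Cauchy--Schwarz, the expected change is at most $6d^{-3/2}$.

For the classical gates, let $P$ project onto the records that do not contain $e$. Records that contain $e$ hold different answers in the two runs, so they contribute nothing to the inner product. A classical gate therefore changes the inner product by $-\inner{P_eP\Phi_n,P_eP\Phi'_n}$. Now $\norm{P_eP\Phi_n}^2$ is the probability that gate $n$ makes the first classical query to $e$. Summed over the classical gates, these probabilities total at most $1$ in the second run, and at most $4B/d^2$ in expectation in the first. By Cauchy--Schwarz, the total expected change is at most $2\sqrt B/d$.

The final states thus satisfy
\[
\E\norm{\Phi-\Phi'}^2\le2\Bigl(\frac{2\sqrt B}d+\frac{6Q}{d^{3/2}}\Bigr)\le\frac14 ,
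\]
so the two output distributions have expected total variation distance at most $\frac12$. Let $A$ be the event that $|\alpha_s-u_1|<\tau$ for both endpoints $s$ of $e$. Then
\[
\Pr(A\text{ fails on }K^M)+\Pr(A\text{ holds on }K^{M'})\ge\tfrac12 .
\]
In the first event, an endpoint of $e$ is a missed block of $K^M$. In the second, $e$ is a missed block of $K^{M'}$. If $X$ and $X'$ count the missed blocks in the two runs, the left side is at most $\frac2d(\E X+\E X')$. An equal mixture of $M$ and $M'$ proves the claim.
\end{proof}

\subsubsection{Proof of Theorems~\ref{thm:abs} and~\ref{thm:loss} under condition (a)}

On $K^M$, the prediction at a point is the total coefficient $u$ of its block, and $\alpha^\top K^M\alpha$ is the sum of $u^2$ over the blocks.

For Theorem~\ref{thm:abs}, take all labels equal to $u_1=u_2=1/\sqrt d$. Giving every block this total coefficient fits all $2d$ points exactly, with squared norm at most $2$. Each missed block costs at least $\tau/(2pd)\ge1/(12d^{3/2})$. By Lemma~\ref{lem:match}, the expected error is at least $1/(96\sqrt d)$.

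For Theorem~\ref{thm:loss}, a block of size $b\in\{1,2\}$ contributes $\frac b{2pd}\ell(u,y)+\frac\lambda2u^2$ to the objective. This function is $\lambda$-strongly convex and is minimized at $u_b^*$. Taking $u_b=u_b^*$, each missed block costs at least $\lambda\tau^2/2$. The expected error is therefore at least $\lambda d(2u_1^*-u_2^*)^2/144$. \qed

\subsection{Properties of masked matrices}\label{app:mask}

In this subsection we assume that
\begin{equation}\label{eq:budget}
\max\{B,d\}\le c_0\,d\,\Bigl(\frac{\rho d}{\ln d}\Bigr)^{2/3},
\end{equation}
where $c_0$ is a small universal constant, and we choose
\[
k=\Bigl\lceil1000c_0\Bigl(\frac{\rho d}{\ln d}\Bigr)^{2/3}\Bigr\rceil,\qquad r=\lceil100k\ln d\rceil .
\]
Then $r\sqrt k=O(c_0^{3/2}\rho d)$. So, for small enough $c_0$,
\begin{equation}\label{eq:params}
k\ge1000,\qquad\rho d\ge100,\qquad B\le\frac{dk}{1000},\qquad8\sqrt{2k}\cdot\frac{2r}{\rho d}\le\frac1{100}.
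\end{equation}

We use two standard Gaussian estimates. The first is the chi-square bound
\begin{equation}\label{eq:chi}
\Pr\bigl(|\norm g^2/r-1|>\delta\bigr)\le2e^{-r\delta^2/8}\qquad\text{for }g\sim\mathcal N(0,I_r),\ 0<\delta<1 ,
\end{equation}
which gives $\Pr(\sG)\ge7/8$. The second is \cite[Theorem II.13]{DS}: for $n_1\ge n_2$ and $x>0$, the least singular value of an $n_1\times n_2$ standard Gaussian matrix satisfies
\begin{equation}\label{eq:ds}
\Pr\bigl(s_{\min}\le\sqrt{n_1}-\sqrt{n_2}-x\bigr)\le e^{-x^2/2}.
\end{equation}
Apply \eqref{eq:ds} with $x=\sqrt r/4\ge\sqrt{2k}$ to each set of $2k$ of the vectors $g_s$. Except with probability $d^{2k}e^{-r/32}\le1/d$, we obtain
\begin{equation}\label{eq:rip}
\Bigl\|\sum_s\theta_sg_s\Bigr\|\ge\frac{\sqrt r}2\norm\theta\qquad\text{for all $\theta$ with at most $2k$ nonzero entries.}
\end{equation}

The idea of the next two lemmas is as follows. The bit $\sigma_j$ enters row $j$ only through the numbers $\inner{g_j,g_s}+\sigma_jb_s$, for small shifts $b_s$. Take the Fourier transform in $g_j$. Each query to row $j$ moves the frequency by a multiple $\theta_sg_s$ and, if $\sigma_j=1$, adds a phase $\theta_sb_s$. After few queries, $\theta$ is sparse, so \eqref{eq:rip} lets us approximately recover it from the frequency. An operator acting on $g_j$ alone can then cancel the phase, which means that the algorithm cannot observe it. Lemma~\ref{lem:mult} constructs this operator. It averages over all sparsity levels, so that the argument depends only on the \emph{average} number of queries per row.

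\begin{lemma}\label{lem:mult}
Let $(g_s)$ be a finite family in $\R^r$ satisfying \eqref{eq:rip}, and let $(b_s)$ be reals with $8\sqrt{2k}\max_s|b_s|\le1/100$. There is a Borel function $\omega:\R^r\to\mathbb C$ with $|\omega|\le1$ such that
\begin{itemize}
\item[(i)] $\re\omega(\xi)\ge\cos(1/100)$ whenever $\norm\xi\le\sqrt r$;
\item[(ii)] $|e^{\ii\tau b_s}\omega(\xi+\tau g_s+\zeta)-\omega(\xi)|\le2/k$ for all $\xi$, all $s$, all $\tau\in\R$ and all $\zeta$ with $\norm\zeta\le\sqrt r/k$.
\end{itemize}
\end{lemma}
\begin{proof}
For $l=0,\dots,k$, define
\[
\Theta_l(\xi)=\Bigl\{\theta:\ \norm\theta_0\le l,\ \Bigl\|\xi-\sum_s\theta_sg_s\Bigr\|\le\Bigl(1+\frac lk\Bigr)\sqrt r\Bigr\},\qquad
T_l(\xi)=\sup_{\theta\in\Theta_l(\xi)}\inner{b,\theta},
\]
where $\norm\theta_0$ counts nonzero entries and $\sup\emptyset=-\infty$. The sets $\Theta_l(\xi)$ increase with $l$. If $\theta,\theta'\in\Theta_k(\xi)$, then $\norm{\sum_s(\theta_s-\theta'_s)g_s}\le4\sqrt r$. By \eqref{eq:rip}, $\norm{\theta-\theta'}\le8$, and so
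\begin{equation}\label{eq:osc}
|\inner{b,\theta-\theta'}|\le8\sqrt{2k}\max_s|b_s|\le1/100 .
\end{equation}
In particular, each $\Theta_l(\xi)$ is compact. Each set $\{T_l\ge a\}$ is then a finite union of sums of a polyhedron and a closed ball, so $T_l$ is Borel. Define
\[
\omega(\xi)=\frac1k\sum_{l=0}^{k-1}e^{-\ii T_l(\xi)},
\]
where terms with $T_l(\xi)=-\infty$ are zero. If $\norm\xi\le\sqrt r$, then $0\in\Theta_l(\xi)$ for every $l$, and \eqref{eq:osc} gives (i).

For (ii), let $\xi'=\xi+\tau g_s+\zeta$, $x_l=T_l(\xi)$ and $x'_l=T_l(\xi')-\tau b_s$. Adding $\tau$ to coordinate $s$ maps $\Theta_l(\xi)$ into $\Theta_{l+1}(\xi')$, and subtracting it maps $\Theta_l(\xi')$ into $\Theta_{l+1}(\xi)$. Together with monotonicity, this gives
\[
\max\{x_l,x'_l\}\le\min\{x_{l+1},x'_{l+1}\}\qquad(0\le l<k).
\]
So there is at most one $l$ for which exactly one of $x_l,x'_l$ is finite. When both are finite,
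\[
|e^{-\ii x_l}-e^{-\ii x'_l}|\le|x_l-x'_l|\le(x_{l+1}-x_l)+(x'_{l+1}-x'_l).
\]
These terms telescope, and by \eqref{eq:osc} their sum is at most $2/100$. The quantity in (ii) is therefore at most $(1+2/100)/k$.
\end{proof}

The next lemma says that the output does not reveal a typical $\sigma_j$. This holds even for an observer who knows the hidden variables of all other rows, together with one low-frequency phase of $g_j$.

\begin{lemma}\label{lem:mask}
Assume \eqref{eq:budget}, and run a circuit with $B$ quantum queries on the masked matrix. For each $j$, let $Z_j=\chi_je^{\ii\inner{\zeta_j,g_j}}$, where $\chi_j\in\mathbb C$ and $\zeta_j\in\R^r$ are measurable functions of the output and of $(g_s,\sigma_s)_{s\ne j}$, with $|\chi_j|\le1$ and $\norm{\zeta_j}\le\sqrt r/100$. Then
\[
\Bigl|\frac1d\sum_{j=1}^d\E\bigl[(-1)^{\sigma_j}Z_j\bigr]\Bigr|\le\frac14 .
\]
\end{lemma}
\begin{proof}
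Let $P_j$ project onto the indices $\{j,s\}$ with $s\ne j$. Let $q_j$ be the sum, over all queries, of the squared norm of $P_j$ applied to the current state, averaged over $(g_j,\sigma_j)$. An index belongs to at most two rows, so
\begin{equation}\label{eq:mass}
\sum_j\E[q_j]\le2B .
\end{equation}
Fix $j$, and condition on values $(g_s,\sigma_s)_{s\ne j}$ for which $(g_s)_{s\ne j}$ satisfies \eqref{eq:rip}. Put $b_s=2r\sigma_s/(\rho d)$. By \eqref{eq:params}, Lemma~\ref{lem:mult} supplies a function $\omega$.

\emph{The progress measure.} Let $\mathcal A$ be the state space of the circuit, and let $\phi(x)=(2\pi)^{-r/4}e^{-\norm x^2/4}$. At any time, and for $\nu\in\{0,1\}$, define a unit vector $\Psi^\nu\in L^2(\R^r)\otimes\mathcal A$ by letting $\Psi^\nu(x)$ be $\phi(x)$ times the state of the circuit when $g_j=x$ and $\sigma_j=\nu$. Let $\Gamma$ act on $L^2(\R^r)$ by multiplying the Fourier transform $\hat f(\xi)=(2\pi)^{-r/2}\int f(x)e^{-\ii\inner{\xi,x}}dx$ by $\omega(\xi)$. Then $\norm\Gamma\le1$. We track
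\[
W=\inner{\Psi^0,\Gamma\Psi^1}.
\]
Since $|\hat\phi|^2$ is the density of $\mathcal N(0,I_r/4)$, the initial value of $W$ is the mean of $\omega$ under this distribution. By \eqref{eq:chi}, the event $\norm\xi>\sqrt r$ has probability at most $2e^{-r/32}\le10^{-5}$. Property (i) then gives $\re W\ge1-10^{-4}$ initially.

\emph{The effect of a query.} Gates other than queries act on $\mathcal A$ alone, and preserve $W$. A query applies a unitary $O^\nu$ to $\Psi^\nu$. Both $O^\nu$ and $\Gamma$ are block diagonal with respect to the index register. Outside the range of $P_j$, the queried entry depends on neither $g_j$ nor $\sigma_j$, because the diagonal of $H$ is constant. There, $(O^0)^*\Gamma O^1=\Gamma$.

On the block with index $\{j,s\}$, the operator $O^\nu$ is pointwise multiplication by $U_s(\inner{x,g_s}+\nu b_s)$, for some unitary-valued function $U_s$ on $\R$. Write $\xi=\xi_\perp+\tau g_s$ with $\xi_\perp\perp g_s$, and let $\Gamma_s$ be the Fourier multiplier $e^{-\ii\tau b_s}\omega(\xi_\perp)$. By (ii), $\norm{\Gamma-\Gamma_s}\le2/k$. The factor $\omega(\xi_\perp)$ acts only on the coordinates of $x$ orthogonal to $g_s$, so it commutes with $O^\nu$. The factor $e^{-\ii\tau b_s}$ is the translation $f(x)\mapsto f(x-b_sg_s/\norm{g_s}^2)$, which turns $\inner{x,g_s}+b_s$ into $\inner{x,g_s}$. Hence $\Gamma_sO^1=O^0\Gamma_s$ on this block, and so $(O^0)^*\Gamma O^1-\Gamma$ has norm at most $4/k$ there.

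A query therefore changes $W$ by at most
\[
\frac4k\norm{P_j\Psi^0}\norm{P_j\Psi^1}\le\frac4k\cdot\frac{\norm{P_j\Psi^0}^2+\norm{P_j\Psi^1}^2}2 .
\]
At the end of the circuit, $1-\re W\le\delta_j:=10^{-4}+4q_j/k$. Since $\norm\Gamma\le1$, both $\norm{\Psi^0-\Gamma\Psi^1}$ and $\norm{\Gamma^*\Psi^0-\Psi^1}$ are then at most $\sqrt{2\delta_j}$.

\emph{The test.} Let $Z$ be the operator that, on the subspace corresponding to each output, multiplies by the associated function $\chi_je^{\ii\inner{\zeta_j,x}}$. Then $\norm Z\le1$, and $\inner{\Psi^\nu,Z\Psi^\nu}$ is the conditional expectation of $Z_j$ given $\sigma_j=\nu$. Multiplication by $e^{\ii\inner{\zeta_j,x}}$ translates frequencies by $\zeta_j$. Splitting $\zeta_j$ into $\lceil k/100\rceil$ equal steps and using (ii) with $\tau=0$, we get $\norm{Z\Gamma-\Gamma Z}\le\frac2k\lceil k/100\rceil\le0.04$. Moreover,
\[
\inner{\Psi^0,Z\Psi^0}-\inner{\Psi^1,Z\Psi^1}
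=\inner{\Psi^0,Z(\Psi^0-\Gamma\Psi^1)}+\inner{\Psi^0,(Z\Gamma-\Gamma Z)\Psi^1}+\inner{\Gamma^*\Psi^0-\Psi^1,Z\Psi^1}.
\]
The conditional expectation of $(-1)^{\sigma_j}Z_j$ is half of this difference, so its modulus is at most $\sqrt{2\delta_j}+0.02$.

Finally, \eqref{eq:rip} fails with probability at most $1/d$. Averaging over the conditioning and over $j$, and using Jensen's inequality, \eqref{eq:mass} and \eqref{eq:params}, we obtain the bound
\[
\sqrt{2\Bigl(10^{-4}+\frac{8B}{dk}\Bigr)}+0.02+\frac1d<\frac14 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:abs} under condition (b)}

We may assume that $d$ exceeds any fixed constant, since for bounded $d$ and small enough $c$, condition (b) implies (a). Take the masked matrix with $\rho=\frac12$ and $\gamma=0$. Then \eqref{eq:budget} holds for small $c$, and $r=\Theta(d^{2/3}\ln^{1/3}d)$. Let $\epsilon\in(0,1)$ be a small constant, to be fixed at the end. Below, the constants in $O(\cdot)$ do not depend on $\epsilon$, and $o(\cdot)$ refers to $d\to\infty$ with $\epsilon$ fixed.

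Set all labels to $y=1/\sqrt{2d}$. On $\sG$ we have $H/2\succeq I/4$, so the predictor that fits all $d$ points exactly has squared norm at most $4dy^2=2$. Writing the output as $\alpha=2y\beta$, we get
\begin{equation}\label{eq:l1}
\Dabs=\frac y{pd}\norm{H\beta-\one}_1 .
\end{equation}
We will show that a small value of \eqref{eq:l1} yields a test that contradicts Lemma~\ref{lem:mask}.

\emph{Typical matrices.} Write $H^0=A+\frac2d\sigma\sigma^\top$, where $A=D+VV^\top$ and $D$ is diagonal with $D_{t,t}=\frac32-\norm{v_t}^2-2\sigma_t/d$. By \eqref{eq:chi}, \eqref{eq:ds} and Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:typ}
\max_t\bigl|\norm{v_t}^2-\tfrac12\bigr|\le d^{-1/4},\qquad V^\top V\succeq\frac d{4r}I,\qquad\bigl|\one^\top\sigma-\tfrac d2\bigr|\le d^{3/4}.
\end{equation}
Assume \eqref{eq:typ}. Then $\sG$ holds and $\norm{D-I}=o(1)$. The matrix $S=I+V^\top D^{-1}V$ satisfies $\norm{S^{-1}}=O(r/d)$ and $V^\top A^{-1}=S^{-1}V^\top D^{-1}$. Since $V^\top D^{-2}V\preceq2S$, it follows that
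\begin{equation}\label{eq:va}
\norm{V^\top A^{-1}}=O\bigl(\sqrt{r/d}\bigr),\qquad\text{and each column of $V^\top A^{-1}$ has norm }O(r/d).
\end{equation}
So each row of $J=VV^\top A^{-1}$ has norm $O(\sqrt{r/d})$. Replace every $g_t$ by $\varsigma_tg_t$, for independent uniform signs $\varsigma_t$. This preserves the distribution, the matrix $D$ and the event \eqref{eq:typ}, and it turns $|(J\sigma)_t|$ into $|\sum_sJ_{t,s}\sigma_s\varsigma_s|$. By Hoeffding's inequality and a union bound, $\norm{J\sigma}_\infty=O(\sqrt{r\ln d/d})=o(1)$ with probability $1-o(1)$. Since $A^{-1}\sigma=D^{-1}(\sigma-J\sigma)$, we then have
\begin{equation}\label{eq:inf}
\norm{A^{-1}\sigma-\sigma}_\infty=o(1).
\end{equation}

\emph{Accurate outputs.} Suppose that \eqref{eq:typ} and \eqref{eq:inf} hold and that $\norm{H\beta-\one}_1\le\epsilon d$. Then $\norm\beta\le2\norm{H\beta}\le4d$. By Lemma~\ref{lem:valid}, $z=H^0\beta-\one$ satisfies $\norm z_1\le2\epsilon d$. Let $h=\frac2d\sigma^\top\beta$ and $w=V^\top\beta$, so that
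\[
\beta=A^{-1}(\one-h\sigma+z).
\]
Multiplying by $\frac2d\sigma^\top$ and using \eqref{eq:typ} and \eqref{eq:inf} gives $h=1-h+o(1)(1+|h|)+O(\epsilon)$. Multiplying by $V^\top$ and using \eqref{eq:va} gives $\norm w\le O(\sqrt r)(1+|h|)+O(r/d)\norm z_1$. Thus, for large $d$,
\begin{equation}\label{eq:hw}
h=\tfrac12+O(\epsilon),\qquad\norm w=O(\epsilon r).
\end{equation}

\emph{The test.} For an arbitrary output, let $w_j=\sum_{s\ne j}\beta_sv_s$ and $h_j=\frac2d\sum_{s\ne j}\sigma_s\beta_s$. In Lemma~\ref{lem:mask}, take
\[
\chi_j=e^{3\pi\ii\beta_j},\qquad\zeta_j=2\pi\sqrt{\rho/r}\;w_j ,
\]
replacing $\zeta_j$ by $0$ if its norm exceeds $\sqrt r/100$.

Consider again an accurate output on a typical matrix. All but $16d^2/(\epsilon r)^2=o(d)$ indices $j$ have $|\beta_j|\le\epsilon r$. For these indices, \eqref{eq:hw} gives $\norm{w_j}=O(\epsilon r)$ and $h_j=\frac12+O(\epsilon)$. If $\epsilon$ is small enough, $\zeta_j$ is then not replaced. Row $j$ of the equation $H^0\beta=\one+z$ reads
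\[
\tfrac32\beta_j+\inner{v_j,w_j}=1+z_j-\sigma_jh_j .
\]
Hence $(-1)^{\sigma_j}Z_j=\exp\bigl(2\pi\ii(z_j-\sigma_j(h_j-\frac12))\bigr)$, which is within $2\pi|z_j|+O(\epsilon)$ of $1$. Averaging over $j$,
\begin{equation}\label{eq:corr}
\re\frac1d\sum_j(-1)^{\sigma_j}Z_j\ge1-O(\epsilon)-o(1).
\end{equation}

Now suppose that $\E[\Dabs\mid\sG]\le\epsilon^2y/2$. By \eqref{eq:l1} and Markov's inequality, \eqref{eq:corr} holds with probability at least $1-\epsilon-o(1)$. Its left side is always at least $-1$. For small $\epsilon$ and large $d$, this contradicts Lemma~\ref{lem:mask}. So $\E[\Dabs\mid\sG]>\epsilon^2/(2\sqrt{2d})$, which proves the theorem. \qed

\subsubsection{Proof of Proposition~\ref{prop:two} and of Theorem~\ref{thm:loss} under condition (b)}

Take the masked matrix with the given $\gamma$ and with $\rho=\kappa^2/1024$. Since $\kappa\le2$, we have $\rho\le\frac12$. Condition \eqref{eq:budget} holds if $c_1=c_0/1024^{2/3}$. Write $\alpha=2\beta$ and $\norm x_H^2=x^\top Hx$. On $\sG$, the objective is, up to an additive constant,
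\[
\frac1{pd}\sum_t\ell\bigl((H\beta)_t,y\bigr)+\lambda\norm\beta_H^2 .
\]
Define $\bar\beta_t=a_{\sigma_t}$ and $\bar f_t=f_{\sigma_t}$. Comparing $\beta$ with $H^{-1}\bar f$, and using the subgradients in \eqref{eq:kkt}, we get
\begin{align}
\Delta_\ell&\ge-2\lambda\bar\beta^\top(H\beta-\bar f)+\lambda\norm\beta_H^2-\lambda\norm{\bar f}_{H^{-1}}^2\notag\\
&=\lambda\norm{\beta-\bar\beta}_H^2-\lambda\norm{H\bar\beta-\bar f}_{H^{-1}}^2 .\label{eq:gap}
\end{align}

We start with the first term. Let $\hat\sigma_j\in\{0,1\}$ indicate which of $a_0,a_1$ is closer to $\beta_j$. By Lemma~\ref{lem:mask} with $Z_j=(-1)^{\hat\sigma_j}$, the expected number of indices with $\hat\sigma_j\ne\sigma_j$ is at least $3d/8$. The complement of $\sG$ accounts for at most $d/8$ of these. Each such index has $|\beta_j-\bar\beta_j|\ge|a_0-a_1|/2$, and $H\succeq I/2$ on $\sG$. Therefore
\begin{equation}\label{eq:first}
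\E\bigl[\mathbb I_\sG\norm{\beta-\bar\beta}_H^2\bigr]\ge\frac{d(a_0-a_1)^2}{32}.
\end{equation}

For the second term, let $a=\max\{|a_0|,|a_1|\}$ and $X=\one^\top\sigma-d/2$, so that $\E X^2=d/4$. By Lemma~\ref{lem:valid}, on $\sG$,
\[
H\bar\beta-\bar f=VV^\top\bar\beta+\gamma(a_1-a_0)X\one+\frac{2a_1X}d\sigma+E\bar\beta .
\]
Recall that $H$ dominates each of $VV^\top$, $\gamma\one\one^\top$ and $I/2$. The squared $H^{-1}$-norms of the four summands are therefore at most
\[
\norm{V^\top\bar\beta}^2,\qquad4\gamma a^2X^2,\qquad8a^2X^2/d,\qquad2\rho^2da^2 .
\]
Each of these has expectation at most $\rho da^2$. For the first, this holds because the $v_t$ are centered, independent of each other and of $\sigma$, and have $\E\norm{v_t}^2=\rho$. For the others, it follows from $\gamma\le\rho$, $\rho d\ge2$ and $\rho\le\frac12$. Hence
\[
\E\bigl[\mathbb I_\sG\norm{H\bar\beta-\bar f}_{H^{-1}}^2\bigr]\le16\rho da^2=\frac{d(a_0-a_1)^2}{64}.
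\]
Combining this with \eqref{eq:gap} and \eqref{eq:first} gives $\E[\Delta_\ell\mid\sG]\ge\lambda d(a_0-a_1)^2/64$, which proves the proposition.

For Theorem~\ref{thm:loss}, take $a_0=u_1^*$, $a_1=u_2^*/2$ and $\gamma=0$. Then \eqref{eq:kkt} consists of the optimality conditions for $u_1^*$ and $u_2^*$, and the two definitions of $\kappa$ agree. Let $c=c_1/1024$. If $d\le c_1\kappa^{4/3}d^{5/3}/\ln^{2/3}d$, the proposition gives the claimed bound. Otherwise, (b) implies $B\le d/1024$, so (a) holds. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first bound the Nystr\"om residual by tracking its trace, as in analyses of pivoted Cholesky factorization \cite{CETW}.

\begin{lemma}\label{lem:nys}
With $r$ independent uniform landmarks, $\E\norm R_F^2\le m^2/r$.
\end{lemma}
\begin{proof}
Let $R^{(l)}$ be the residual after $l$ landmarks, so that $R^{(0)}=K$. Suppose that the next landmark is $t$, and let $x$ be column $t$ of $R^{(l)}$. Then $R^{(l+1)}=R^{(l)}-xx^\top/R^{(l)}_{t,t}$, with no change if $x=0$. Since $R^{(l)}_{t,t}\le1$, the trace drops by at least $\norm x^2$, whose mean over $t$ is $\norm{R^{(l)}}_F^2/m$. The initial trace is at most $m$, so $\sum_{l<r}\E\norm{R^{(l)}}_F^2\le m^2$. Finally, $0\preceq R^{(l+1)}\preceq R^{(l)}$, so the Frobenius norms are non-increasing.
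\end{proof}

We use the following form of \cite[Theorem 1.1]{KO}. Given quantum query access to a finite list of reals with mean $\mu$ and standard deviation $s$, and given $q\ge1$ and $\delta\in(0,1]$, one can estimate $\mu$ to within $s/q$, with probability at least $1-\delta$, using $O(q\ln(2/\delta))$ queries. No knowledge of $s$ is needed. We convert this into a bound in expectation by a selection rule in the style of Lepski \cite{Lep}.

\begin{lemma}\label{lem:mean}
Given $q\ge1$ and $s_0>0$, there is an estimator $\hat\mu$ that uses $O(q)$ queries and satisfies $\E|\hat\mu-\mu|\le C(s_0+M/s_0)/q$ on every list with mean $\mu$ and mean square $M$.
\end{lemma}
\begin{proof}
For each $l\ge0$, compute $\mu_l$ with $\Pr(|\mu_l-\mu|>2^l\sqrt M/q)\le8^{-l}$. If $2^l\ge q$, we can take $\mu_l=0$. Otherwise, the estimate costs $O((l+1)2^{-l}q)$ queries, so the total is $O(q)$.

Let $I_l$ be the closed interval of radius $4^ls_0/q$ around $\mu_l$. Output a point of $\bigcap_{l\ge l_0}I_l$, for the least $l_0$ that makes this set non-empty. Let $l_1$ be least such that $\mu\in I_l$ for all $l\ge l_1$. Then $l_0\le l_1$, so $|\hat\mu-\mu|\le2\cdot4^{l_1}s_0/q$. Whenever $2^ls_0\ge\sqrt M$, we have $\Pr(\mu\notin I_l)\le8^{-l}$. Therefore
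\[
\E\,4^{l_1}\le1+\sum_{l\ge0}4^{l+1}\Pr(\mu\notin I_l)=O(1+M/s_0^2).\qedhere
\]
\end{proof}

\emph{Accuracy of the predictions.} By induction, for $t\ge2$,
\[
w_t=-\frac2{\lambda t(t-1)}\sum_{s<t}s\,\ell'_s\,\psi_{i_s},
\]
so $\norm{w_t}\le L/\lambda$. The quantity estimated in step $t$ is $-2L/\lambda$ times the mean of the numbers $\frac{s\ell'_s}{tL}R_{i_s,i_t}$ over $s<t$. Since $\widetilde K$ is known, a quantum query to this list costs two quantum queries to $K$. The mean square of the list is at most $\frac1{t-1}\sum_{s<t}R_{i_s,i_t}^2$. The indices are uniform and independent of each other and of the landmarks, so by Lemma~\ref{lem:nys} this bound has expectation at most $1/r$. Applying Lemma~\ref{lem:mean} with $s_0=r^{-1/2}$, we find that $\delta_t=|\hat f_t-\inner{w_t,\psi_{i_t}}|$ satisfies
\begin{equation}\label{eq:pred}
\E\,\delta_t\le\frac{CL}{\lambda q\sqrt r}.
\end{equation}
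For $t=1$ the prediction is exact.

\emph{Convergence.} We follow the weighted averaging argument of \cite{LSB}, keeping track of $\delta_t$. View $F$ as a function of the predictor, and let $w^*$ minimize it. Put $F_t(w)=\ell(\inner{w,\psi_{i_t}},y_{i_t})+\frac\lambda2\norm w^2$, $D_t=\norm{w_t-w^*}^2$ and $G_t=\ell'_t\psi_{i_t}+\lambda w_t$, so that $\norm{G_t}\le2L$. Since $\ell'_t$ is a subgradient at $\hat f_t$ and the loss is $L$-Lipschitz,
\[
F_t(w_t)-F_t(w^*)\le\inner{G_t,w_t-w^*}-\frac\lambda2D_t+2L\delta_t .
\]
The update rule gives $\inner{G_t,w_t-w^*}=\frac{\lambda(t+1)}4(D_t-D_{t+1})+\frac{\norm{G_t}^2}{\lambda(t+1)}$. Hence
\[
t\bigl(F_t(w_t)-F_t(w^*)\bigr)\le\frac\lambda4\bigl(t(t-1)D_t-t(t+1)D_{t+1}\bigr)+\frac{4L^2}\lambda+2Lt\delta_t .
\]
The index $i_t$ is independent of $w_t$, so $\E F_t(w_t)=\E F(w_t)$. Summing over $t$, and using convexity and \eqref{eq:pred}, we obtain
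\begin{equation}\label{eq:sgd}
\E[\Delta_\ell]\le\frac{8L^2}{\lambda(n+1)}+2L\max_t\E\,\delta_t\le\frac{CL^2}\lambda\Bigl(\frac1n+\frac1{q\sqrt r}\Bigr).
\end{equation}

\emph{Choice of parameters.} If $Q\le B^{3/4}$, then $N\le2\sqrt B$. In this case we take $n=\lceil\sqrt B\rceil$, skip the landmarks, and compute all predictions exactly with $O(B)$ classical queries. The first inequality in \eqref{eq:sgd} gives the claim.

Otherwise, let $n_0=(BQ^2)^{1/5}$, so that $\sqrt B\le n_0\le Q$ and $N\le2n_0$. Take
\[
n=\lceil n_0\rceil,\qquad r=\lceil B/n_0\rceil,\qquad q=\lceil Q/n_0\rceil .
\]
The algorithm makes at most $r^2+nr=O(B)$ classical queries and $O(nq)=O(Q)$ quantum queries. Moreover, $q\sqrt r\ge Q\sqrt B/n_0^{3/2}=n_0$, so \eqref{eq:sgd} is $O(L^2/(\lambda N))$.

To meet the budgets exactly, we first divide $B$ and $Q$ by a large constant, which changes $N$ by a constant factor. If this makes $B<1$, then $N=O(1)$ and we return $\alpha=0$, whose error is at most $L^2/(2\lambda)$.

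Finally, the regularizer is non-negative, and it is at most $\lambda$ for every competitor in \eqref{eq:abs}. So, for the absolute loss, $\Dabs\le\Delta_\ell+\lambda$. Choosing $\lambda=N^{-1/2}$ gives $\E[\Dabs]=O(N^{-1/2})$. \qed

\end{document}
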